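\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}

\newcommand{\Gt}{G^\tau}
\newcommand{\Et}{E^\tau}
\newcommand{\Pt}{P^\tau}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\Gaug}{G^{\mathrm{aug}}}
\newcommand{\Eaug}{E^{\mathrm{aug}}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\title{Two Steps Along the Arrow of Time: A Short Proof of the Isomorphism Theorem for Augmented Event Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The time-respecting paths of a temporal graph describe the routes along which its nodes can affect each other.
Heeg, Sauer, Mutzel and Scholtes proved that three ways of comparing these paths agree: time-respecting path isomorphism, consistent event graph isomorphism, and static isomorphism of augmented event graphs.
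Their proof establishes two equivalences separately, by following paths and edges through a mapping between two graphs.
We give a shorter proof of the full theorem.
After a renaming of nodes and edges, each notion of isomorphism says that a certain object is the same in both graphs.
Within a single temporal graph, the three objects determine each other in a cycle, and this proves all equivalences at once.
The argument uses only the definitions.
\end{abstract}

\section{Motivation}

In a temporal graph, every interaction happens at a particular time.
A message can travel along a sequence of interactions only if they occur in the right order and follow each other soon enough.
Such sequences are called \emph{time-respecting paths}.
Quite different timestamps can give rise to the same paths.
For example, if two people each send a report to an editor, who then forwards both, it does not matter which report arrived first.

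Heeg, Sauer, Mutzel and Scholtes~\cite{heeg} therefore regard two temporal graphs as isomorphic if their nodes and edges can be matched so that their time-respecting paths correspond.
This condition may involve exponentially many paths.
Their main theorem~\cite[Theorem~1]{heeg} shows that it amounts to ordinary isomorphism of two static graphs of polynomial size, the \emph{augmented event graphs}.
Their temporal Weisfeiler-Leman test and their message passing architecture both rest on this result.

This note simplifies the proof in two ways:
\begin{compactitem}
\item We eliminate the mapping at the outset by using it to rename one of the graphs.
All that is left to check concerns a single temporal graph, so no auxiliary notions or lemmas about the preservation of paths are needed.
\item We read the time-respecting paths, including their nodes, directly off the augmented event graph.
This closes a cycle of three implications.
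Of the other two, one is a definition and one only inspects paths with at most two edges.
\end{compactitem}

\section{Related Work}

Static graphs whose nodes are timestamped interactions are well established in network science.
Variants of these \emph{event graphs} were studied by Mellor~\cite{mellor} and by Kivel\"a et al.~\cite{kivela}, and Oettershagen et al.~\cite{oettershagen} use such an expansion to build graph kernels.
Saram\"aki et al.~\cite[Theorems~1 and~2]{saramaki} state the correspondence between paths in an event graph and time-respecting sequences of events.
To classify temporal motifs, Kovanen et al.~\cite{kovanen} combine the original nodes and the events in one colored directed graph (see also~\cite[Section~3.2]{saramaki}).
This construction resembles the augmented event graph, but its links between events record only immediate succession.

Several notions of equivalence have been proposed for temporal graphs.
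De Bivort~\cite{bivort} considers isomorphisms that preserve temporal paths and, for cycles, characterizes the resulting classes by directed line graphs.
Casteigts et al.~\cite{casteigts} compare temporal graphs through reachability and through the node sequences of their paths.
The timewise isomorphism of Wa{\l}\k{e}ga and Rawson~\cite{walega} preserves time differences, while the order-isomorphism of Madathil et al.~\cite{madathil} preserves the global order of timestamps.

The closest work is that of Heeg et al.~\cite{heeg}, from which we take the theorem and the definitions.
Their Appendix~A contains the only earlier proof of which we are aware.
The observations that paths of length one fix the endpoints of edges, and that paths of length two are the edges of the event graph, already appear in their paper.
We also use two standard ideas: identifying two structures along a bijection (transport of structure), and describing a set of words by its permitted short factors, as in the theory of local languages~\cite{mcnaughton}.
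Our contribution is the shorter argument assembled from these ingredients.

\section{Preliminaries}

We work in the setting of~\cite{heeg}, with function notation for the components of an edge.
All graphs are directed.
An \emph{isomorphism} of static graphs is a bijection $\pi$ between their node sets such that $(x,y)$ is an edge iff $(\pi(x),\pi(y))$ is an edge.
If nodes carry labels, $\pi$ must also preserve them.

\begin{definition}[Temporal graph]
A temporal graph $\Gt=(V,\Et)$ has a node set $V$ and a set $\Et\subseteq V\times V\times\mathbb{N}$ of timestamped edges.
An edge $e=(u,v;r)$ has source $s(e)=u$, destination $d(e)=v$ and timestamp $t(e)=r$.
\end{definition}

As usual, $V$ and $\Et$ are regarded as disjoint.
An \emph{alternating sequence} of length $k$ is any tuple $(v_0,e_1,v_1,\dots,e_k,v_k)$ with all $v_i\in V$ and all $e_i\in\Et$.
We fix a maximum waiting time $\delta\in\mathbb{N}$ and call a pair $(e,f)$ of timestamped edges \emph{timely} if $1\le t(f)-t(e)\le\delta$.

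\begin{definition}[Time-respecting path]\label{def:path}
The set $\Pt$ of time-respecting paths consists of the alternating sequences $(v_0,e_1,v_1,\dots,e_k,v_k)$ in which $s(e_i)=v_{i-1}$ and $d(e_i)=v_i$ for $1\le i\le k$, and $(e_{i-1},e_i)$ is timely for $2\le i\le k$.
Nodes may repeat.
\end{definition}

\begin{definition}[Temporal event graph]\label{def:event}
The temporal event graph of $\Gt$ is the static graph $(\Et,\Ev)$, where $(e,f)\in\Ev$ iff $d(e)=s(f)$ and $(e,f)$ is timely.
\end{definition}

\section{Equivalence of Isomorphisms in Temporal Graphs}

We first recall the three notions to be compared.
A subscript $j\in\{1,2\}$ indicates that an object belongs to the temporal graph $\Gt_j$.
The first notion refers to all time-respecting paths.

\begin{definition}[Time-respecting path isomorphism]
$\Gt_1$ and $\Gt_2$ are time-respecting path isomorphic if there are bijections $\pi_V\colon V_1\to V_2$ and $\pi_E\colon\Et_1\to\Et_2$ such that an alternating sequence lies in $\Pt_1$ iff its entrywise image lies in $\Pt_2$.
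\end{definition}

The second refers to the event graph and to the endpoints of the edges.

\begin{definition}[Consistent event graph isomorphism]
$\Gt_1$ and $\Gt_2$ are consistent event graph isomorphic if there are a bijection $\pi_V\colon V_1\to V_2$ and an isomorphism $\pi_E$ from $(\Et_1,\Ev_1)$ to $(\Et_2,\Ev_2)$ such that $s_2\circ\pi_E=\pi_V\circ s_1$ and $d_2\circ\pi_E=\pi_V\circ d_1$.
\end{definition}

The third is static isomorphism of the following labeled graphs.

\begin{definition}[Augmented event graph]\label{def:aug}
The augmented event graph $\Gaug$ has node set $V\cup\Et$, with label $0$ on $V$ and label $1$ on $\Et$, and edge set
\[
\Eaug=\Ev\cup\{(s(e),e)\mid e\in\Et\}\cup\{(e,d(e))\mid e\in\Et\}.
\]
\end{definition}

Definitions~\ref{def:path}, \ref{def:event} and~\ref{def:aug} access an edge only through $s$, $d$ and $t$.
They therefore continue to hold word for word when nodes and edges are renamed and these three functions are carried along.

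\begin{theorem}[Heeg et al.~\cite{heeg}]\label{th:main}
For any two temporal graphs $\Gt_1$ and $\Gt_2$, these statements are equivalent:
\begin{compactenum}[(i)]
\item They are time-respecting path isomorphic.
\item They are consistent event graph isomorphic.
\item Their augmented event graphs are isomorphic.
\end{compactenum}
\end{theorem}

\begin{proof}
Each statement asks for a pair of bijections $\pi_V\colon V_1\to V_2$ and $\pi_E\colon\Et_1\to\Et_2$ with a certain property.
For (iii), this is because a label-preserving bijection is exactly such a pair.
Fix any pair of bijections, and rename $\pi_V(v)$ as $v$ and $\pi_E(e)$ as $e$ throughout $\Gt_2$.
The two graphs now share $V$ and $\Et$, although their functions $s,d,t$ may differ, and the three properties read
\[
\Pt_1=\Pt_2,\qquad\quad (s_1,d_1,\Ev_1)=(s_2,d_2,\Ev_2),\qquad\quad \Eaug_1=\Eaug_2 .
\]
So it suffices to show that, given the sets $V$ and $\Et$, each of the objects $\Pt$, $(s,d,\Ev)$ and $\Eaug$ determines the next, cyclically.

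\smallskip
\emph{$\Pt$ determines $(s,d,\Ev)$.}
The only member of $\Pt$ of the form $(u,e,v)$ is $(s(e),e,d(e))$.
Moreover, $(e,f)\in\Ev$ iff $(s(e),e,d(e),f,d(f))\in\Pt$.

\smallskip
\emph{$(s,d,\Ev)$ determines $\Eaug$.}
This is Definition~\ref{def:aug}.

\smallskip
\emph{$\Eaug$ determines $\Pt$.}
An alternating sequence $(v_0,e_1,v_1,\dots,e_k,v_k)$ lies in $\Pt$ iff $\Eaug$ contains all the pairs
\[
(v_{i-1},e_i),\ (e_i,v_i)\quad(1\le i\le k)
\qquad\text{and}\qquad
(e_{i-1},e_i)\quad(2\le i\le k).
\]
Indeed, the pairs on the left lie in $\Eaug$ iff $s(e_i)=v_{i-1}$ and $d(e_i)=v_i$ for all $i$.
In that case $d(e_{i-1})=s(e_i)$, so the pairs on the right lie in $\Eaug$ iff they are timely.
\end{proof}

\paragraph{Comparison with the Original Proof}
The proof in~\cite[Appendix~A]{heeg} treats (i)$\Leftrightarrow$(ii) and (ii)$\Leftrightarrow$(iii) separately.
For the first equivalence, it introduces path-preserving and time-preserving mappings and relates the former to the condition on endpoints.
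It then distinguishes cases by path length, translates the longer paths into the event graph, and applies an observation on path-preserving mappings of static graphs.
For the second, it decomposes and reassembles the mapping and follows the edge classes of $\Gaug$ through it.

The proof above uses the mapping once, for the renaming.
The implication (ii)$\Rightarrow$(iii) then needs no calculation, and (i)$\Rightarrow$(ii) involves no path of length greater than two.
The two remaining implications of the original proof, (iii)$\Rightarrow$(ii) and (ii)$\Rightarrow$(i), are replaced by one membership test.
The auxiliary classes of mappings, the paths in the event graph and the observation on static graphs are no longer needed.
As in the original, the same pairs $(\pi_V,\pi_E)$ witness all three statements.

\section{Conclusion}

The time-respecting paths, the event graph together with the endpoints of its events, and the augmented event graph are three descriptions of the same structure on the nodes and edges of a temporal graph.
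Writing down how each description yields the next proves the theorem of Heeg et al.\ in full, for every waiting time and with self-loops, isolated nodes and repeated or simultaneous interactions allowed.

\paragraph{Limitations and Open Issues}
The argument depends on two features of the model: paths may revisit nodes, and timing is constrained only between consecutive edges.
Appendix~\ref{app:models} shows that the form of this constraint is irrelevant, but that the theorem fails if paths must be simple.
We do not address constraints on a path as a whole, such as a bound on its total duration.

\begin{thebibliography}{99}

\bibitem{bivort}
B.~de Bivort.
Isotemporal classes of $n$-gons.
arXiv:math/0501171, 2005.

\bibitem{casteigts}
A.~Casteigts, T.~Corsini, and W.~Sarkar.
Simple, strict, proper, happy: A study of reachability in temporal graphs.
arXiv:2208.01720, 2022.

\bibitem{heeg}
F.~Heeg, J.~Sauer, P.~Mutzel, and I.~Scholtes.
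Weisfeiler and Leman follow the arrow of time: Expressive power of message passing in temporal event graphs.
arXiv:2505.24438, 2025.

\bibitem{kivela}
M.~Kivel\"a, J.~Cambe, J.~Saram\"aki, and M.~Karsai.
Mapping temporal-network percolation to weighted, static event graphs.
arXiv:1709.05647, 2017.

\bibitem{kovanen}
L.~Kovanen, M.~Karsai, K.~Kaski, J.~Kert\'esz, and J.~Saram\"aki.
Temporal motifs in time-dependent networks.
\emph{Journal of Statistical Mechanics: Theory and Experiment}, P11005, 2011.

\bibitem{madathil}
J.~Madathil, K.~Meeks, and M.~Roth.
The parameterised complexity of temporal motif counting, and a Lov\'asz-style isomorphism theorem.
arXiv:2607.08614, 2026.

\bibitem{mcnaughton}
R.~McNaughton and S.~Papert.
\emph{Counter-Free Automata}.
MIT Press, 1971.

\bibitem{mellor}
A.~Mellor.
The temporal event graph.
arXiv:1706.02128, 2017.

\bibitem{oettershagen}
L.~Oettershagen, N.~M. Kriege, C.~Morris, and P.~Mutzel.
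Temporal graph kernels for classifying dissemination processes.
In \emph{SIAM International Conference on Data Mining}, 2020.

\bibitem{saramaki}
J.~Saram\"aki, M.~Kivel\"a, and M.~Karsai.
Weighted temporal event graphs.
arXiv:1912.03904, 2019.

\bibitem{walega}
P.~A. Wa{\l}\k{e}ga and M.~Rawson.
Expressive power of temporal message passing.
arXiv:2408.09918, 2024.

\end{thebibliography}

\appendix

\section{Other Path Models}\label{app:models}

\paragraph{Other Timing Rules}
The proof of Theorem~\ref{th:main} never uses the inequality $1\le t(f)-t(e)\le\delta$.
It only uses that the word ``timely'' means the same in Definitions~\ref{def:path} and~\ref{def:event}.
Hence the theorem and its proof remain valid if each temporal graph comes with an arbitrary relation on its edges that specifies the timely pairs.
This covers non-decreasing timestamps, unbounded or node-dependent waiting times, and edges with individual traversal times.

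\paragraph{Simple Paths}
If Definition~\ref{def:path} is changed to forbid repeated nodes, then (i) no longer implies (ii).
Take $\delta=1$, $V_1=V_2=\{a,b\}$ and
\[
\Et_1=\{(a,b;1),(b,a;2)\},\qquad \Et_2=\{(a,b;1),(b,a;1)\}.
\]
Every simple path has length at most one.
Fixing $a$ and $b$ and matching the edges that point in the same direction therefore matches all simple time-respecting paths.
However, $\Ev_1$ has one element and $\Ev_2$ is empty, so the event graphs are not isomorphic.

\end{document}
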